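# Sinkhorn's Algorithm without the Condition Number for Generalized Static Schrödinger Bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence bounds for Sinkhorn's algorithm deteriorate with the condition number of the weight matrix, and for the Kullback–Leibler divergence this cannot be avoided. We show that for other divergences it can. Under a regularity assumption, the generalized Sinkhorn algorithm converges uniformly over all margins and all weight matrices of mass at most one exactly when the divergence satisfies $f'(\infty)-f'(z)=O(zf''(z))$ as $z\to\infty$. This class contains the Hellinger, Jensen–Shannon and reverse Kullback–Leibler divergences. For its members, the marginal error on an $m\times n$ problem is $O(mn\log(mn)/k)$ after $k$ iterations, from any initialization. A variant that skips underfull rows reaches error $\eta$ in $\Theta(m+1/\eta)$ iterations in the worst case. For power divergences we also determine its exact asymptotic constant.

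## 1. Introduction

Let $W$ be an $m\times n$ matrix with positive entries, let $r,c$ be positive probability vectors, and let $f$ be strictly convex on $(0,\infty)$. Written as a coupling, the *generalized static Schrödinger bridge* is

$$P^*:=\operatorname*{argmin}_{P\mathbf 1=r,\ P^\top\mathbf 1=c}\ \sum_{i,j}W_{ij}\,f(P_{ij}/W_{ij}).\tag{1}$$

For $f(z)=z\log z$ this is matrix scaling. It becomes entropic optimal transport when $W_{ij}=e^{-\mathrm{cost}(i,j)/\varepsilon}r_ic_j$. Another choice of $f$ gives the typical contingency table of Barvinok (2010).

The solution has the form $P(\alpha,\beta)_{ij}:=W_{ij}(f')^{-1}(\alpha(i)+\beta(j))$. Choudhary and Lyu (2025) compute the potentials $\alpha,\beta$ by the *generalized Sinkhorn algorithm*

$$\textbf{GSA:}\quad\begin{cases}\beta_k\leftarrow\text{the solution of }P(\alpha_{k-1},\beta)^\top\mathbf 1=c,\\ \alpha_k\leftarrow\text{the solution of }P(\alpha,\beta_k)\mathbf 1=r.\end{cases}\tag{2}$$

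They prove eventual linear convergence with factor $1-\kappa^{-2}\sigma_-^4/\sigma_+^4$. Here $\kappa$ is the ratio of the extreme entries of $W$ after a rank-one factor is removed. The numbers $\sigma_\pm$ depend on the *tameness* of the margins, that is, on the range of the ratios $P^*_{ij}/W_{ij}$. In the transport setting, $\kappa$ is exponential in $1/\varepsilon$.

Their experiments also show that the Kullback–Leibler (KL) divergence is not always the fastest. This suggests a question that only arises once $f$ is allowed to vary:

> *For which divergences can the number of Sinkhorn iterations be bounded independently of the weight matrix and the margins?*

We answer it for the marginal error

$$E_k:=\tfrac12\|P_k\mathbf 1-r\|_1,\qquad P_k:=P(\alpha_{k-1},\beta_k).$$

We also study a *one-sided Sinkhorn algorithm*, which starts from $\alpha_0=0$ and corrects only the overfull rows:

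$$\textbf{OSA:}\quad\begin{cases}\beta_k\leftarrow\text{the solution of }P(\alpha_{k-1},\beta)^\top\mathbf 1=c,\\ \alpha_k\leftarrow\min(\alpha_{k-1},\alpha),\ \text{ where }P(\alpha,\beta_k)\mathbf 1=r.\end{cases}\tag{3}$$

An iteration of either algorithm solves at most $m+n$ monotone scalar equations. We assume that these are solved exactly.

### 1.1. Contributions

- For a class of divergences that we call *saturating*, the unmodified GSA has error $O(mn\log(mn)/k)$. No condition number, tameness parameter or warm start enters the bound (Theorem 2.3).
- For the same class, OSA needs $O(m+1/\eta)$ iterations to reach error $\eta$. After $O(m)$ iterations its rate is therefore free of the dimensions as well (Theorem 2.4).
- For every other regular divergence, neither algorithm converges uniformly, even on $2\times2$ problems. Within the class, the rate $1/k$ and the count $m+1/\eta$ cannot be improved (Theorem 2.5 and Corollary 2.6).

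### 1.2. Related works

#### 1.2.1. Dependence on the weight matrix

For KL, the contraction factor of Franklin and Lorenz (1989) approaches one polynomially in $1/\kappa$. The sublinear bounds of Altschuler et al. (2017) and Dvurechensky et al. (2018) grow with $\log\kappa$, and Wang (2026) describes the dynamics on this time scale.

The work closest in aim to ours is He (2026). It shows, for KL, that the dependence on extreme entries disappears above a density threshold for $W$ and is necessary below it. Linial et al. (2000) obtain strongly polynomial matrix scaling by changing the algorithm. Our Theorem 2.3 keeps the algorithm and imposes no structure on $W$.

For other divergences, the linear rates of Lyu and Mukherjee (2024), for constant $W$, and of Choudhary and Lyu (2025) are eventually faster than $1/k$ on a fixed instance. They are not uniform over instances, and Theorem 2.5 shows that no linear rate can be.

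#### 1.2.2. Monotone iterations and box constraints

Truncating an iteration to make it monotone goes back to Fortet (1940). OSA also resembles the auction algorithm (Bertsekas, 1988), whose price wars are the model for our $2\times2$ example. Our analysis of OSA adapts the counting of proposals in Gale and Shapley (1962). The kinship between their algorithm and Sinkhorn's is discussed by Galichon and Jacquet (2024).

Minimizing a dual objective over an $\ell^\infty$ box is familiar from discrete convex analysis (Murota, 2003) and from fast matrix scaling (Cohen et al., 2017; Allen-Zhu et al., 2017). We use it only as a tool of analysis, together with a comparison argument in the style of Topkis (1978). The last step in the proof of Theorem 2.3 follows the scheme of Dvurechensky et al. (2018).

## 2. Statements of results

The following assumption is in force throughout.

**Assumption 2.1.** *The function $f$ is $C^2$ on $(0,\infty)$ and $f'(0+)=-\infty$. Its second derivative is positive and nonincreasing, and $f''(2z)\ge p\,f''(z)$ for some $p\in(0,1]$ and all $z>0$.*

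Put $L:=f'(\infty)\in(-\infty,\infty]$. As $\beta(j)$ ranges over $(-\infty,L-\max\alpha)$, the $j$th column sum of $P(\alpha,\beta)$ increases from $0$ to $\infty$, and likewise for rows. Both algorithms are therefore well defined.

**Definition 2.2** (Saturating divergences). Let $K>0$ and $s\ge0$. We call $f$ *$(K,s)$-saturating* if

$$L-f'(z)\le K(z+s)f''(z)\qquad\text{for all }z>0.\tag{4}$$

In that case we write $N:=1+s\|W\|_1$, where $\|W\|_1:=\sum_{i,j}W_{ij}$.

Condition (4) holds for some $(K,s)$ exactly when

$$K_*:=\sup_{z>1}\frac{L-f'(z)}{zf''(z)}<\infty.$$

Indeed, (4) gives $K_*\le K(1+s)$. Conversely, monotonicity of $f''$ gives (4) with $(K_*+1,1)$.

The matrix $W$ enters our bounds only through $N$. If $s=0$, then $N=1$ for every $W$. In general $N\le1+s$ whenever $\|W\|_1\le1$, which covers reference probability measures and transport weights with nonnegative costs.

### 2.1. Uniform convergence of the generalized Sinkhorn algorithm

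**Theorem 2.3** (Convergence without the condition number). *Let $f$ be $(K,s)$-saturating. There is a constant $C=C(K,p)$ such that, for all $W,r,c$, all $\alpha_0\in\mathbb R^m$ and all $k\ge1$, GSA satisfies*

$$E_k\le\frac{C\,N\,mn\log(2mn)}{k},\qquad \|P_k-P^*\|_1\le2\min(m,n)\,E_k.$$

### 2.2. Sharp bounds for the one-sided algorithm

**Theorem 2.4** (Convergence of OSA). *Let $f$ be $(K,s)$-saturating, and put $C_K:=1+\mathrm e(K+1)+K\log(1+2K)$. For all $W,r,c$, OSA satisfies the following.*

**(i)** *For $k>C_Km$,*

$$E_k\le\frac{C_KN}{k-C_Km}.$$

*Moreover, $\|P_k-P^*\|_1\le4C_KNm/k$ for all $k\ge1$.*

**(ii)** *For all $k\ge1$,*

$$\sum_{l>k}E_l\le KN+(K+1)\,m\,E_k.$$

The number of columns does not appear, and by transposing the problem one may take $m\le n$.

### 2.3. Lower bounds and the dichotomy

Fix $m,n\ge2$ and one of the two algorithms, started from $\alpha_0=0$. Let $\mathcal E_k$ be the supremum of $E_k$ over all $r,c$ and all $W$ with $\|W\|_1\le1$.

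**Theorem 2.5** (Lower bounds).

**(i)** *If $f$ is not saturating, then $\mathcal E_k\ge1/4$ for all $k$, for both algorithms.*

**(ii)** *If $f$ is saturating, then $\liminf_k k\,\mathcal E_k$ is at least $K_*/4$ for GSA and at least $K_*$ for OSA.*

**(iii)** *If $f$ is saturating, then $\mathcal E_k\ge1/4$ for all $k<m$, for both algorithms.*

**Corollary 2.6** (Dichotomy). *For either algorithm,*

$$\mathcal E_k\to0\iff\mathcal E_k=\Theta(1/k)\iff f\text{ is saturating}.$$

*For saturating $f$ and $\eta<1/4$, the worst-case number of OSA iterations needed to reach error $\eta$ is $\Theta(m+1/\eta)$, with constants depending only on $f$. If $f'(z)=L-\lambda z^{-1/K}$ for some $\lambda>0$, then OSA has $\lim_k k\,\mathcal E_k=K$ in every dimension.*

## 3. Analysis

This section sets up the notation and states the three main lemmas. The longer proofs are in Appendix B. We assume here that $f$ is $(K,s)$-saturating, so $L<\infty$.

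Let $V$ be the disjoint union of the rows and the columns, which we call its two *sides*. Encode the potentials by $x\in\mathbb R^V$, with $x_i=-\alpha(i)$ and $x_j=\beta(j)-L$. The admissible states form the open convex set

$$\Omega:=\{x:\ u_{ij}(x):=x_i-x_j>0\text{ for all }i,j\}.$$

For $u>0$ put $g_0(u):=(f')^{-1}(L-u)$ and $g:=g_0+s$, so that $P_{ij}=W_{ij}g_0(u_{ij})$. The function $g$ is decreasing and convex, $g(0+)=\infty$, and (4) reads

$$u\,|g'(u)|\le K\,g(u).\tag{5}$$

The vectors $\hat r:=r+sW\mathbf 1$ and $\hat c:=c+sW^\top\mathbf 1$ both sum to $N$. Choose $G$ with $G'=-g$. Up to a constant, the negative dual objective is the convex function

$$F(x):=\sum_i\hat r_ix_i-\sum_j\hat c_jx_j+\sum_{i,j}W_{ij}G(u_{ij}(x)).$$

The *residual* $\rho:=-\nabla F$ records the excess of each row and the deficit of each column:

$$\rho_i=\sum_jW_{ij}g(u_{ij})-\hat r_i,\qquad\rho_j=\hat c_j-\sum_iW_{ij}g(u_{ij}).$$

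Both $F$ and $\rho$ are unchanged when a constant is added to $x$. The entries of $\rho$ sum to zero, and we set $E(x):=\sum_v\rho_v^+(x)=\sum_v\rho_v^-(x)$. Since $g$ is strictly decreasing,

$$y-x\text{ is maximal at }v\quad\Longrightarrow\quad\rho_v(y)\le\rho_v(x),\tag{6}$$

with equality only if $y-x$ is also maximal on the whole opposite side.

An *upward relaxation* raises some coordinates on one side, so that each raised coordinate $v$ ends with $\rho_v\ge0$. A *downward relaxation* lowers some coordinates on one side, each ending with $\rho_v\le0$. By (6), an upward relaxation increases no $\rho_v^-$, and a downward one increases no $\rho_v^+$. Neither increases $E$. Both algorithms are sequences of relaxations.

### 3.1. A Lyapunov function at every scale

The usual analysis bounds the dual gap by the error times the range of the potentials, which brings in $\kappa$. We use instead the gap within a box. For $t>0$, let $Y_t(x)$ minimize $F$ over $\Omega\cap(x+[0,t]^V)$, and define

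$$\rho^t(x):=\rho(Y_t(x)),\qquad\Theta_t(x):=E(Y_t(x)),\qquad D_t(x):=F(x)-F(Y_t(x)).$$

Thus $\Theta_t$ is the error that remains after the best move of size $t$.

**Lemma 3.1** (Box minimizers). *The minimizer $y=Y_t(x)$ exists and is unique up to an additive constant. It has the following properties.*

**(a)** *If $\rho^t_v(x)>0$, then $y_v=x_v+t$ and $\rho^t_v(x)\le\rho_v(x)$. If $\rho^t_v(x)<0$, then $y_v=x_v$ and $\rho^t_v(x)\ge\rho_v(x)$. Also $0\le D_t\le tE$ and $\Theta_t\le E$, and $\Theta_t(x)\to E(x)$ as $t\to0$.*

**(b)** *For all $x,x'\in\Omega$,*

$$D_t(x)-D_t(x')\ge F(x)-F(x')-\langle\rho^t(x),x'-x\rangle.$$

**(c)** *Let $x'$ be an upward relaxation of $x$, and suppose $\rho^t_v(x')<0$. Then $Y_t(x')\ge Y_t(x)$ with equality at $v$, and $\rho^t_v(x)\le\rho^t_v(x')$. For downward relaxations the same holds with all inequalities reversed.*

**(d)** *No relaxation increases $\Theta_t$ or $D_t$.*

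### 3.2. Convergence of generalized Sinkhorn

Let $x^l$ be the state of GSA after $l\ge1$ half-steps, and let $S_l$ be the side updated next. Split that update into two relaxations. First fill the underfull lines (rows or columns) of $S_l$, reaching a state $\bar x^l$. Then trim the overfull ones.

At $\bar x^l$ every line has at least its target sum, so $\rho\ge0$ on rows and $\rho\le0$ on columns. Filling does not change the excess on $S_l$, so $e_l:=E(\bar x^l)=E(x^l)$. In particular, $e_l$ is nonincreasing, $e_l\le1$, and $E_k=e_{2k-1}$.

Define the error and the curvature at scale $t$ by

$$\gamma_l(t):=\big(\Theta_t(\bar x^l)-\Theta_{2t}(\bar x^l)\big)^+,\qquad\mu_l(t):=t\sum_{i,j}W_{ij}\big|g'\big(\max(t/2,\,u_{ij}(\bar x^l))\big)\big|.$$

**Lemma 3.2** (Progress at one scale). *For every $t>0$ and $l_0\ge1$,*

$$\sum_{l\ge l_0}\frac{\gamma_l(t)^2}{\mu_l(t)+\mu_{l+1}(t)}\le12\,e_{l_0}.$$

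*For each $l$, we have $\Theta_t(\bar x^l)=0$ for all large $t$.*

However widely the weights are spread, each entry of $W$ contributes appreciable curvature at only $O(\log(2mn))$ dyadic scales. Summing Lemma 3.2 over scales will give Theorem 2.3.

### 3.3. Convergence of one-sided Sinkhorn

In OSA, columns offer mass to rows and overfull rows reject some of it. The error $E_k$ is the mass rejected in round $k$. We will deduce from (5) that the total rejected along an edge is at most $K+1$ times the peak value of $W_{ij}g(u_{ij})$. The next lemma bounds the sum of these peaks over a row, even though they occur at different times. Put $Y_0(x):=x$ and $\Theta_0:=E$.

**Lemma 3.3** (Maximal inequality). *Let $x^{(0)},\dots,x^{(q)}$ be successive upward relaxations. For every row $i$ and every $t\ge0$,*

$$\sum_jW_{ij}\,g\Big(t+\min_lu_{ij}(x^{(l)})\Big)\le\hat r_i+\Theta_t(x^{(0)}).$$

*Proof.* Let $y^l$ be $Y_t(x^{(l)})$ shifted so that $y^l_i=0$. The coordinatewise maximum $\bar y:=\max_ly^l$ lies in $\Omega$. Given $v$, choose $l$ with $\bar y_v=y^l_v$. Then

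$$\rho_v^-(\bar y)\le\rho_v^-(y^l)\le\rho_v^-(y^0).$$

The first inequality is (6). The second is Lemma 3.1(c), or the basic property of upward relaxations when $t=0$. Hence $\rho_i(\bar y)\le E(\bar y)\le\Theta_t(x^{(0)})$. Finally,

$$u_{ij}(\bar y)=\min_lu_{ij}(y^l)\le t+\min_lu_{ij}(x^{(l)}).\qquad\square$$

## 4. Examples

All of the following divergences satisfy Assumption 2.1.

| Divergence | $f(z)$ | $(K,s)$ |
|---|---|---|
| Squared Hellinger | $\frac12(\sqrt z-1)^2$ | $(2,0)$ |
| Reverse KL | $-\log z$ | $(1,0)$ |
| Reverse $\chi^2$ | $(z-1)^2/z$ | $(\frac12,0)$ |
| Jensen–Shannon | $\frac12\big(z\log z-(z+1)\log\frac{z+1}2\big)$ | $(1,1)$ |
| Typical table | $z\log z-(z+1)\log(z+1)$ | $(1,1)$ |
| KL | $z\log z$ | not saturating |
| Jeffreys | $(z-1)\log z$ | not saturating |

For the two entries with $s=1$, condition (4) is the inequality $\log(1+1/z)\le1/z$.

**Hellinger bridges.** Since $C_2<13$, OSA reaches error $\eta$ once $k\ge13(m+1/\eta)$, for every cost, temperature and pair of margins. Its worst-case error is asymptotic to $2/k$. The Hellinger bridge is in general a different coupling from the entropic plan, so this is not a bound for entropic optimal transport.

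**Typical tables.** Consider contingency tables with positive margins of total $M$. Dividing the margins and $W=\mathbf 1\mathbf 1^\top$ by $M$ gives $N=1+mn/M$. Since $C_1<8$, OSA reaches relative marginal error $\eta$ once $k\ge8(m+N/\eta)$, whether or not the margins are tame.

## 5. Conclusion

Whether Sinkhorn's algorithm must pay for the condition number is decided by the tail of $f'$. For regular divergences, the worst-case error either decays like $1/k$ or never falls below $1/4$.

For OSA we determined the order of the worst-case iteration count in both the dimension and the accuracy. For GSA the order in $k$ is optimal, but we only locate the dimensional factor between order $m$ and order $mn\log(mn)$. Its true order remains open, as does the extension to three or more margins, where (6) fails.

## References

Allen-Zhu, Z., Li, Y., Oliveira, R., and Wigderson, A. Much faster algorithms for matrix scaling. *FOCS*, 2017.

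Altschuler, J., Weed, J., and Rigollet, P. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NeurIPS*, 2017.

Barvinok, A. What does a random contingency table look like? *Combin. Probab. Comput.*, 19, 2010.

Bertsekas, D. The auction algorithm: a distributed relaxation method for the assignment problem. *Ann. Oper. Res.*, 14, 1988.

Choudhary, R. and Lyu, H. Linear convergence of Sinkhorn's algorithm for generalized static Schrödinger bridge. *ICML*, 2025.

Cohen, M., Mądry, A., Tsipras, D., and Vladu, A. Matrix scaling and balancing via box constrained Newton's method and interior point methods. *FOCS*, 2017.

Dvurechensky, P., Gasnikov, A., and Kroshnin, A. Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. *ICML*, 2018.

Fortet, R. Résolution d'un système d'équations de M. Schrödinger. *J. Math. Pures Appl.*, 1940.

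Franklin, J. and Lorenz, J. On the scaling of multidimensional matrices. *Linear Algebra Appl.*, 114/115, 1989.

Gale, D. and Shapley, L. College admissions and the stability of marriage. *Amer. Math. Monthly*, 69, 1962.

Galichon, A. and Jacquet, A. Substitutability, equilibrium transport, and matching models. Preprint, 2024.

He, K. Dimension-free Sinkhorn for optimal transport: bypassing extremal costs. arXiv:2604.03787, 2026.

Linial, N., Samorodnitsky, A., and Wigderson, A. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. *Combinatorica*, 20, 2000.

Lyu, H. and Mukherjee, S. Large random matrices with given margins. arXiv:2407.14942, 2024.

Murota, K. *Discrete Convex Analysis*. SIAM, 2003.

Topkis, D. Minimizing a submodular function on a lattice. *Oper. Res.*, 26, 1978.

Wang, G. Effective dynamics of the Sinkhorn algorithm in the regime of low entropy regularization. arXiv:2607.00665, 2026.

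## A. Background

**Properties of $g$.** If $z=g_0(u)$, then $|g'(u)|=1/f''(z)$. This gives the convexity of $g$ and the bound (5). From (5),

$$g(u)\le(u'/u)^Kg(u')\quad(u\le u'),\qquad\int_0^\infty|g'(\max(a,u))|\,da\le(K+1)\,g(u).\tag{7}$$

Also $u=\int_z^\infty f''\ge zf''(2z)\ge p\,zf''(z)$, so $u|g_0'(u)|\ge p\,g_0(u)$. Hence

$$u^pg_0(u)\text{ is nonincreasing.}\tag{8}$$

**From marginal error to distance.** By the last assertion of Lemma 3.2, $\rho$ has a zero $x^*$. Its matrix satisfies the Lagrange conditions for (1), so it equals $P^*$.

Let $P$ be the matrix of a state $x$, and view $P-P^*$ as a signed flow from rows to columns. Its net outflow at $v$ is $\rho_v(x)$. It has no directed cycle, because $x-x^*$ strictly increases in the direction of flow. It therefore decomposes into simple paths of total weight $E(x)$. Each path has at most $2\min(m,n)$ edges, so

$$\|P-P^*\|_1\le2\min(m,n)\,E(x).\tag{9}$$

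## B. Postponed proofs

***Proof of Lemma 3.1.*** Extend $G$ to $0$ by its limit, which may be $+\infty$. Then $F$ attains its minimum on the compact set $\overline\Omega\cap(x+[0,t]^V)$, say at $y$. If some $u_{ij}(y)$ vanished, the derivative of $F$ at $y$ in the direction $x-y$ would be $-\infty$, since $g(0+)=\infty$. So $y\in\Omega$. Strict convexity of $G$ determines every $u_{ij}(y)$, which gives uniqueness up to a constant.

(a) If $\rho_v(y)>0$, minimality forces $y_v=x_v+t$. Then $y-x$ is maximal at $v$, and (6) gives $\rho_v(y)\le\rho_v(x)$. The negative case is symmetric, and $\Theta_t\le E$ follows. By convexity, $D_t(x)\le\langle\rho(x),y-x\rangle\le tE(x)$. The limit as $t\to0$ follows from continuity of $\rho$.

(b) Let $y'=Y_t(x')$. By (a), $\langle\rho(y),(y'-x')-(y-x)\rangle\le0$. Therefore

$$F(y')\ge F(y)-\langle\rho(y),y'-y\rangle\ge F(y)-\langle\rho(y),x'-x\rangle,\tag{10}$$

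which is (b).

(c) Suppose that $y-y'$ has a positive maximum, and let $w$ be any point attaining it. Then $y_w>x_w$ and $y'_w<x'_w+t$, so $\rho_w(y)\ge0\ge\rho_w(y')$ by (a). By (6), both residuals vanish and the maximum is attained on the whole opposite side. Repeating the argument shows that it is attained everywhere and that $\rho(y')=0$. This contradicts $\rho_v(y')<0$. Hence $y'\ge y$.

By (a), $\rho_v(x')<0$, so $v$ was not raised. Thus $y'_v=x'_v=x_v\le y_v$. It follows that $y-y'$ attains its maximum $0$ at $v$, and (6) gives $\rho_v(y)\le\rho_v(y')$. The downward case is symmetric.

(d) For $\Theta_t$, sum (c) over $v$. By (10), the function $F\circ Y_t$ has the subgradient $-\rho^t$ at every point of $\Omega$, so it is convex. On the segment from $x$ to $x'$, the function $D_t$ is therefore Lipschitz, with derivative $-\langle\rho-\rho^t,x'-x\rangle$ almost everywhere. Along a relaxation, $\rho_v$ has the sign of $x'_v-x_v$ at every moved coordinate. By (a), $\rho^t_v$ lies between $0$ and $\rho_v$. So the derivative is nonpositive. $\square$

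***Proof of Lemma 3.2.*** Fix $t$, and write $y=Y_t(\bar x^l)$. Call $v$ *loaded* at time $l$ if $\rho_v(y)\ne0$. By Lemma 3.1(a), a loaded row has $\rho_i(y)>0$ and $y_i=\bar x^l_i+t$. A loaded column has $\rho_j(y)<0$ and $y_j=\bar x^l_j$. Call a side *clear* at time $l$ if $u_{ij}(y)\ge t/2$ for every edge $(i,j)$ meeting a loaded vertex of that side.

*Step 1: some side is clear.* Otherwise there are a loaded row $i$, a loaded column $j$, and indices $i',j'$ with $u_{ij'}(y)<t/2$ and $u_{i'j}(y)<t/2$. This is impossible, because it gives

$$t<u_{ij}(\bar x^l)+t=u_{ij}(y)=u_{ij'}(y)+u_{i'j}(y)-u_{i'j'}(y)<t.$$

If $\Theta_t(\bar x^l)>0$, then both sides have loaded vertices. So some line exceeds its target at $y$ although its entries are at most $W_{ij}g_0(t/2)$. This cannot happen for large $t$, which proves the last assertion of the lemma.

*Step 2: if $S_{l+1}$ is clear at time $l$, it is clear at time $l+1$.* By symmetry, let $S_{l+1}$ be the columns. We pass from $\bar x^l$ to $\bar x^{l+1}$ by trimming rows and filling columns, and both are upward relaxations. Let column $j$ be loaded at time $l+1$. Applying Lemma 3.1(c) twice shows that $j$ was loaded at time $l$, that $y_j$ is unchanged, and that no $y_i$ has decreased. So no $u_{ij}(y)$ has decreased.

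*Step 3: estimates on a clear side.* Write $\bar x=\bar x^l$, evaluate $\rho^t$ and $\rho^{2t}$ at $\bar x$, and drop the argument $t$ from $\gamma_l,\mu_l$. By symmetry, suppose that the rows are clear. Put

$$w_i:=\sum_jW_{ij}\big|g'(\max(t/2,u_{ij}(\bar x)))\big|,\qquad\theta_i:=(\rho_i^t-\rho_i^{2t})^+.$$

Then $\sum_iw_i=\mu_l/t$ and $\sum_i\theta_i\ge\gamma_l$.

If $\theta_i>0$, then row $i$ is loaded, so $u_{ij}(y)\ge\max(t/2,u_{ij}(\bar x))$ for all $j$. Let $\mathbf 1_i$ be the $i$th coordinate vector. Monotonicity and convexity of $g$ give

$$\rho_i(\bar x+h\mathbf 1_i)\ge\rho_i(y+h\mathbf 1_i)\ge\rho_i^t-hw_i\qquad(h\ge0).\tag{11}$$

Since $u_{ij}(Y_{2t}(\bar x))\le u_{ij}(\bar x)+2t$, we have $\rho_i^{2t}\ge\rho_i(\bar x+2t\mathbf 1_i)$. Thus $\theta_i\le2tw_i$. Some side is always clear, so for every $l$,

$$\gamma_l\le2\mu_l.\tag{12}$$

Suppose in addition that the clear side is $S_l$. Let $x'$ be obtained from $\bar x$ by raising each row $i$ by $h_i:=\theta_i/w_i$. By (11), every raised row has $\rho_i(x')\ge\rho_i^{2t}\ge0$. So $x'$ is a partial trimming, and $\bar x^{l+1}$ is reached from it by further relaxations. Lemma 3.1(d), Lemma 3.1(b), (11) and Cauchy–Schwarz give

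$$\delta_l:=D_{2t}(\bar x^l)-D_{2t}(\bar x^{l+1})\ge\sum_i\int_0^{h_i}\big(\rho_i(\bar x+h\mathbf 1_i)-\rho_i^{2t}\big)\,dh\ge\sum_i\frac{\theta_i^2}{2w_i}\ge\frac{t\,\gamma_l^2}{2\mu_l}.\tag{13}$$

*Step 4: summation in time.* Define $\delta_l$ as in (13) for every $l$, and let $\Delta_l:=\Theta_t(\bar x^l)-\Theta_t(\bar x^{l+1})$. Both are nonnegative by Lemma 3.1(d).

If $S_l$ is clear at time $l$, then (13) applies. Otherwise Steps 1 and 2 show that it applies at time $l+1$. Since $\Theta_{2t}$ does not increase with time, $\gamma_l\le\gamma_{l+1}+\Delta_l$. Using (12),

$$\gamma_l^2\le\gamma_{l+1}^2+2\gamma_l\Delta_l\le2\mu_{l+1}\delta_{l+1}/t+4\mu_l\Delta_l.$$

In both cases,

$$\frac{\gamma_l^2}{\mu_l+\mu_{l+1}}\le\frac{2(\delta_l+\delta_{l+1})}t+4\Delta_l.$$

The sum over $l\ge l_0$ is at most $4D_{2t}(\bar x^{l_0})/t+4\Theta_t(\bar x^{l_0})$. By Lemma 3.1(a), this is at most $12e_{l_0}$. $\square$

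***Proof of Theorem 2.3.*** Below, $t$ ranges over $2^{\mathbb Z}$, and $C$ denotes constants depending only on $K$ and $p$. The quantity $\Theta_t(\bar x^l)$ tends to $e_l$ as $t\to0$ and vanishes for large $t$. Hence

$$e_l\le\sum_t\gamma_l(t).\tag{14}$$

We need two bounds on the curvature. First, every nonincreasing function $\varphi\ge0$ satisfies $\sum_tt\,\varphi(t/2)\le4\int_0^\infty\varphi$. By (7),

$$\sum_t\mu_l(t)\le4(K+1)\sum_{i,j}W_{ij}g(u_{ij}(\bar x^l))=4(K+1)(N+e_l)\le CN.\tag{15}$$

Second, define $\tau_{ij}$ by $W_{ij}g_0(\tau_{ij})=2$. The matrix of $\bar x^l$ has mass $1+e_l\le2$, so $u_{ij}(\bar x^l)\ge\tau_{ij}$. For $t\le4\tau_{ij}$, (5) bounds the $(i,j)$ term of $\mu_l(t)$ by

$$tW_{ij}|g'(\tau_{ij})|\le K(2+sW_{ij})\,t/\tau_{ij}.$$

For $t\ge4\tau_{ij}$, convexity and (8) bound it by

$$tW_{ij}|g'(t/2)|\le4W_{ij}g_0(t/4)\le8(4\tau_{ij}/t)^p.$$

With $\omega_{ij}(t):=\min\big(t/(4\tau_{ij}),\,4\tau_{ij}/t\big)^p$, we obtain

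$$\bar\mu(t):=\sup_l\mu_l(t)\le CN\sum_{i,j}\omega_{ij}(t).$$

Let $\mathcal T$ be the set of $t$ such that $\omega_{ij}(t)\ge(mn)^{-2}$ for some $(i,j)$. Counting dyadic points and summing geometric series gives

$$|\mathcal T|\le Cmn\log(2mn),\qquad\sum_{t\notin\mathcal T}\sqrt{\bar\mu(t)}\le C\sqrt N\sum_{i,j}\sum_{t\notin\mathcal T}\sqrt{\omega_{ij}(t)}\le C\sqrt N.$$

On $\mathcal T$, Cauchy–Schwarz, (15) and Lemma 3.2 give

$$\sum_{l\ge l_0}\Big(\sum_{t\in\mathcal T}\gamma_l(t)\Big)^2\le CN\sum_{t\in\mathcal T}\sum_{l\ge l_0}\frac{\gamma_l(t)^2}{\mu_l(t)+\mu_{l+1}(t)}\le CN|\mathcal T|\,e_{l_0}.$$

Off $\mathcal T$, Minkowski's inequality and Lemma 3.2 give

$$\sum_{l\ge l_0}\Big(\sum_{t\notin\mathcal T}\gamma_l(t)\Big)^2\le\Big(\sum_{t\notin\mathcal T}\sqrt{24\,\bar\mu(t)\,e_{l_0}}\Big)^2\le CN\,e_{l_0}.$$

Put $A_l:=\sum_{q\ge l}e_q^2$. By (14), we have shown that $A_l\le He_l$ for all $l$, with $H=CNmn\log(2mn)$. Therefore

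$$A_l-A_{l+1}=e_l^2\ge A_l^2/H^2.$$

This implies $A_1\le H^2$, and $1/A_{l+1}\ge1/A_l+1/H^2$ as long as $A_{l+1}>0$. So $A_k\le H^2/k$. Since $e_l$ is nonincreasing, $k\,e_{2k-1}^2\le A_k$, and hence $E_k\le H/k$. The second claim is (9). $\square$

***Proof of Theorem 2.4.*** Put $a^k:=-\alpha_k$ and $b^k:=L-\beta_k$. In this proof, $x^k:=(a^k,-b^k)$ denotes the state after $k$ full iterations. At $x^k$ we have $\rho\le0$ on rows and $\rho\ge0$ on columns.

Every half-step after the first is an upward relaxation. A row that has moved therefore keeps $\rho_i\ge0$, so an underfull row has $a_i=0$. After a column update, either all rows are exact or some row is underfull and stays in place. By induction $\min_ia_i^k=0$, and hence $b^k_j>0$ for all $j$.

The mass rejected along $(i,j)$ in round $l$ is

$$R^l_{ij}:=W_{ij}\big[g(a_i^{l-1}+b_j^l)-g(a_i^l+b_j^l)\big]\ge0.$$

It satisfies $\sum_iR^l_{ij}=\rho_j(x^l)$ and $\sum_{i,j}R^l_{ij}=E_l=E(x^l)$.

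For $1\le k<T$, let $\underline u_{ij}:=\min_{k<l\le T}(a_i^{l-1}+b_j^l)$. This is the minimum of $u_{ij}$ over all half-steps from $x^k$ to $x^T$. For $k<l\le T$ and $a\in[a_i^{l-1},a_i^l]$, we have $a+b_j^l\ge\max(a,\underline u_{ij})$. These intervals have disjoint interiors, so convexity and (5) give

$$\sum_{l=k+1}^TR^l_{ij}\le W_{ij}\int_0^{a_i^T+b_j^T}\big|g'(\max(a,\underline u_{ij}))\big|\,da\le(K+1)W_{ij}g(\underline u_{ij})-W_{ij}g(a_i^T+b_j^T).\tag{16}$$

*Part (ii).* If row $i$ rejects anything in these rounds, it is exact at $x^T$. Sum (16) over $j$ and apply Lemma 3.3 with $t=0$. The rejections of row $i$ total at most $(K+1)(\hat r_i+E_k)-\hat r_i$. Summing over $i$ and letting $T\to\infty$ proves (ii).

*Part (i).* Suppose that $\rho^t_j(x^k)>0$ for a column $j$. Then $\rho^t_i(x^k)<0$ for some row $i$. That row is underfull, so $a^k_i=0$, and Lemma 3.1(a) gives $0<u_{ij}(Y_t(x^k))=b_j^k-t$. Consequently,

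$$\Theta_t(x^k)\le\sum_{j:\,b_j^k>t}\ \sum_iR^k_{ij}.\tag{17}$$

Fix $T$ with $E_T>0$, and fix $0<\eta<E_T$. For $k\le T$, let $\sigma_k$ be the smallest $t\in2^{\mathbb Z}$ with $\Theta_t(x^k)\le\eta$. It exists by (17) and Lemma 3.1(a), and it is nonincreasing in $k$ by Lemma 3.1(d). Put

$$Q_i^k:=\min\Big(\eta,\sum_{j:\,b_j^k>\sigma_k/2}R^k_{ij}\Big).$$

Since $\Theta_{\sigma_k/2}(x^k)>\eta$, (17) gives $\sum_iQ_i^k\ge\eta$ for every $k\le T$.

Fix a row $i$. Let $k_i$ be the first $k\le T$ with $a_i^k>K\sigma_k$, and set $k_i=T+1$ if there is none. We bound $\sum_{k\le T}Q^k_i$ in three ranges.

*Rounds $k<k_i$.* If there are any, let $\sigma:=\sigma_{k_i-1}$ and $q_k:=(a_i^k+\sigma/2)/(a_i^{k-1}+\sigma/2)$. Every column counted in $Q^k_i$ has $b^k_j>\sigma/2$, so (7) gives $Q^k_i\le\hat r_i(q_k^K-1)$. Therefore

$$\frac{Q_i^k}{\hat r_i+\eta}\le\log\Big(1+\frac{Q_i^k}{\hat r_i}\Big)\le K\log q_k.$$

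The right side telescopes, and $a_i^{k_i-1}\le K\sigma$. These rounds contribute at most $K\log(1+2K)(\hat r_i+\eta)$.

*Round $k=k_i$.* This contributes at most $\eta$.

*Rounds $k>k_i$.* Apply (16) from time $k_i$. Here $\underline u_{ij}\ge a_i^{k_i}>K\sigma_{k_i}$, so (7) gives

$$g(\underline u_{ij})\le(1+1/K)^Kg(\underline u_{ij}+\sigma_{k_i})\le\mathrm e\,g(\underline u_{ij}+\sigma_{k_i}).$$

By Lemma 3.3 with $t=\sigma_{k_i}$, these rounds contribute at most $\mathrm e(K+1)(\hat r_i+\eta)$.

Adding the three bounds and summing over $i$ yields $\eta T\le C_K(N+m\eta)$. Letting $\eta\uparrow E_T$ proves the first claim of (i). The second follows from (9) when $k\ge2C_Km$, and from $\|P_k-P^*\|_1\le2$ otherwise. $\square$

***Proof of Theorem 2.5.*** Splitting a line into identical copies, with its weights and target divided equally, does not change $E_k$. It therefore suffices to give examples of size $2\times2$ for (i) and (ii), and of size $m\times2$ for (iii).

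*Parts (i) and (ii).* Fix $z>1$, a vector $c=(c_1,c_2)$ and $0<\eta<c_1$. Take

$$r=(c_1-\eta,\ c_2+\eta),\qquad W=\begin{pmatrix}c_1/z&\delta\\ \delta&c_2/z\end{pmatrix}.$$

Then $\|W\|_1\le1$ for small $\delta$. Put $d_1:=f'(z)-f'(z-z\eta/c_1)$. Put $d_2:=f'(z+z\eta/c_2)-f'(z)$ for GSA, and $d_2:=0$ for OSA. If the off-diagonal entries are omitted, the iterates are

$$\alpha_l=(-ld_1,\ ld_2),\qquad\beta_l(j)=f'(z)-\alpha_{l-1}(j).$$

Suppose that

$$k(d_1+d_2)<L-f'(z).\tag{18}$$

Then all sums $\alpha(i)+\beta(j)$ met in the first $k$ of these rounds are below $L$. By induction on the half-steps and strict monotonicity of the line sums, the true iterates converge to these as $\delta\to0$. Hence $P_k\to\operatorname{diag}(c_1,c_2)$, and $\mathcal E_k\ge\eta$.

For (i), take $c_1=c_2=1/2$ and $\eta=1/4$. Then $d_1+d_2\le zf''(z/2)\le zf''(z)/p$. Since $K_*=\infty$, for every $k$ some $z>1$ satisfies (18).

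For (ii), take $\eta=\theta/k$ with $\theta$ fixed. As $k\to\infty$, the left side of (18) tends to $\theta\chi zf''(z)$, where $\chi=1/c_1+1/c_2$ for GSA and $\chi=1/c_1$ for OSA. Optimizing over $\theta$ and $z$ gives $\liminf_kk\,\mathcal E_k\ge K_*/\chi$. Take $c_1=1/2$ for GSA, and let $c_1\to1$ for OSA.

*Part (iii).* Let $c=(1/2,1/2)$ and $r_m=7/8$, and let $r_i=\zeta:=1/(8(m-1))$ for $i<m$. Set $W_{i2}=\delta$ for all $i$, and $W_{11}=1/2$. Given $W_{k1}$, define $\tau_k$ by $W_{k1}g_0(2\tau_k)=1/2$. Then choose $W_{k+1,1}\le W_{k1}/2$ so small that

$$W_{k+1,1}\,g_0(\tau_k/2)\le\zeta/2.$$

Again $\|W\|_1\le1$ for small $\delta$. Write $a^k=-\alpha_k$ and $b^k=L-\beta_k$. We claim that for $0\le k<m$, as $\delta\to0$,

$$\liminf a_i^k\ge0\ \text{ for all }i,\qquad a_i^k\to0\ \text{ for }i>k.$$

This holds for $k=0$. Assume it for $k-1$. The second column of $P_k$ has sum $1/2$, so $\min_i(a_i^{k-1}+b_2^k)\to0$. Hence $b_2^k\to0$, and the first assertion follows from $a^k_i>-b^k_2$.

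The $(k,1)$ entry of $P_k$ is at most $1/2$, so $a_k^{k-1}+b_1^k\ge2\tau_k$. Thus $b_1^k\ge\tau_k$ for small $\delta$. For $i>k$, the $(i,1)$ entry is then at most $\zeta/2$, both before and after the row update. Either $a_i^k=a_i^{k-1}$, or row $i$ is made exact. In the latter case its second entry is at least $\zeta/2$, so

$$0<a_i^k+b_2^k\le g_0^{-1}\big(\zeta/(2\delta)\big)\to0.$$

This proves the claim.

For $1\le k<m$ and small $\delta$, the last row of $P_k$ therefore has sum at most $1/2+\zeta/2\le9/16$. Hence $E_k\ge7/8-9/16>1/4$. $\square$

***Proof of Corollary 2.6.*** The equivalences and the count $\Theta(m+1/\eta)$ follow from Theorems 2.3–2.5. The lower bound of order $1/\eta$ is uniform in $m$ and $n$, because it comes from a $2\times2$ example.

If $f'(z)=L-\lambda z^{-1/K}$, then $f$ is $(K,0)$-saturating and $K_*=K$. With $q=\lfloor\sqrt k\rfloor$, Theorem 2.4(ii) gives

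$$(k-q)\,\mathcal E_k\le K+(K+1)\,m\,\mathcal E_q.$$

Since $\mathcal E_q\to0$, we get $\limsup_kk\,\mathcal E_k\le K$. Theorem 2.5(ii) gives the matching lower bound. $\square$
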